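# Data-Driven Safe Controller Synthesis for Lipschitz Deterministic Systems: A Posteriori Tests That Exploit the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to certify from samples that a controller keeps an unknown deterministic system safe for $T$ steps from every initial state. The a posteriori test of Chen, Shang, Huang and Yin accepts a scenario solution when a bound on its violation probability is below the mass of one small ball. We enlarge this threshold by a factor $\sigma T$, with the same data and confidence. The gain requires Lipschitz constraints, a convex lower bound on the mass of balls, and a nonnegative fitted drift. We have $\sigma\ge1/5$ when the barrier and the drift constraint share a Lipschitz constant, and $\sigma=1$ in the room temperature benchmark. A second test validates arbitrary controllers with Lipschitz closed loop by sampling states only. On an explicit family of systems, for failure probabilities between $2^{-T}$ and $1/32$, its sample size is optimal among all adaptive randomized procedures, up to dimension-dependent constants. On the same family and at fixed confidence, any procedure that certifies a one-step condition at all states needs order $T$ times more samples.

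## I. Introduction

Safety-critical controllers often have to be designed for plants that can be simulated but have no usable model. Barrier functions reduce safety to a one-step inequality [1], [2]. That inequality involves the dynamics, so for an unknown plant it must be inferred from finitely many transitions. See [3] for a recent survey.

The scenario approach bounds the probability of the set on which the inequality fails [4]. Kanamori and Takeda [5] and Mohajerin Esfahani, Sutter and Lygeros [6] convert this into a worst-case bound, because a large violation of a Lipschitz constraint forces a violation on a whole ball. This conversion was applied to safety in [7], [8]. Chen, Shang, Huang and Yin [9] reduced the sample size by using support constraints and validation data jointly, through a theorem of Shang and You [10].

Other work refines the bound on the violation probability [11], [12], or verifies the inequality on a covering of the state space [13], [14]. Trajectory-based certificates [15] need far less data, but they allow a small fraction of initial states to be unsafe. The methods in [7]–[9], [13], [14] cover every initial state, and they do so by establishing a one-step condition everywhere.

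In this work, we show that establishing such a condition costs more than establishing safety. An unsafe trajectory has to cross all barrier levels between the initial and unsafe regions, and it forces violations on a chain of disjoint balls. We obtain the following results.

- With the data of [9], the admissible violation probability is multiplied by $\max\{1,\sigma T\}$, provided that the ball bound is convex and the fitted drift is nonnegative (Theorem 2). Without these two conditions, the threshold is still at least that of [9].
- Any fixed barrier and controller with a Lipschitz residual can be validated in the state space alone (Theorem 3). For an infinite horizon, uniform sampling of an $n$-dimensional box and decrease margin $\eta$, this takes $O(\eta^{-(n-1)})$ samples when the other parameters are fixed.
- On an explicit family, the factor $T$ is optimal in order, and it is unavailable to deterministic procedures and to one-step certificates (Theorem 4). One member of the family needs order $T^{n-1}$ samples at fixed confidence, while those methods need order $T^n$.

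The closest geometric idea is due to Liu, Liberzon and Zharnitsky [16]. For continuous-time systems with a non-vanishing vector field, they prove convergence with an "almost Lyapunov" function by estimating the volume of a tube around a solution. Discrete trajectories jump and sweep no tube, so we separate balls by their barrier levels and use a Vitali-type selection. Lower bounds are known for certified Lipschitz optimization [17] and sampling-based reachability [18]. Ours uses the standard hidden-bump method, with the bumps spread randomly along a trajectory.

Section II states the problem and Section III recalls the existing test. Section IV proves the new tests and Section V proves the lower bounds. Section VI revisits the room temperature example, and Section VII concludes.

## II. Preliminary and Problem Statement

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $B_N(t;k)=\sum_{i=0}^k\binom Ni t^i(1-t)^{N-i}$. All events below are assumed measurable.

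Let $\mathbb P$ be a probability measure on $Z\subseteq\mathbb R^D$. A *ball bound* is a nondecreasing function $\mathcal U:[0,\infty)\to[0,1]$ such that
$$\mathbb P\{z'\in Z:\|z'-z\|<r\}\ge\mathcal U(r)\qquad\text{for all }z\in Z,\ r\ge0 .$$
In particular $\mathcal U(0)=0$. For the uniform distribution on a box, one can take
$$\mathcal U(r)=\frac{\omega_D\,r^D}{2^D\,\mathrm{Vol}(Z)} \tag{1}$$
for $r$ up to the shortest side, where $\omega_D$ is the volume of the unit ball [7]. For any $r_0\ge\operatorname{diam}Z$, the function $\min\{1,(r/r_0)^D\}$ is also a ball bound on a box. Hence convexity on a given bounded interval costs at most a constant factor there.

### B. System Model

A system is a triple $\mathbf S=(X,U,f)$, where $X\subset\mathbb R^n$ is compact, $U\subset\mathbb R^m$ is a compact polytope, and $f:X\times U\to X$ is unknown. A query $(x,u)$ returns $f(x,u)$. A controller $C:X\to U$ defines the closed loop $\mathbf S_C$ given by $x_{t+1}=f(x_t,C(x_t))$.

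### C. Problem Statement

A property $\varphi=(X_0,X_u,T)$ consists of disjoint initial and unsafe regions and a horizon $T\ge1$. The horizon is finite unless stated otherwise. We write $\mathbf S_C\models\varphi$ if no trajectory from $X_0$ visits $X_u$ at a time $t\le T$.

An a posteriori procedure either returns a controller or abstains. It has *confidence* $1-\beta$ if the probability that it returns a controller with $\mathbf S_C\not\models\varphi$ is at most $\beta$.

**Problem 1.** Given $\varphi$ and $\beta\in(0,1)$, return a controller with confidence $1-\beta$ from as few queries as possible.

## III. Scenario Approach using Barrier Certificates

The method of [8], [9] searches for a polynomial barrier $\mathcal B$ and a polynomial controller $C=[F_1;\dots;F_m]$, with coefficient vectors $q$ and $p$. The decision vector is $d=(K,\lambda,\gamma,c,q,p)\in\mathbb R^\zeta$. It ranges over a closed convex set $\mathcal K$, which may include normalization bounds and on which
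$$\mathcal B\le\gamma\text{ on }X_0,\qquad \mathcal B\ge\lambda\text{ on }X_u, \tag{2}$$
$$C(X)\subseteq U,\qquad c\ge0,\qquad\lambda-\gamma\ge cT .$$
Define the residual
$$G_d(x,u)=\mathcal B(f(x,u))-\mathcal B(x)+\sum_{\imath=1}^m\big(u_\imath-F_\imath(x)\big). \tag{3}$$

The robust convex program (RCP) minimizes $K$ over $\mathcal K$ subject to $G_d\le c+K$ on $X\times U$. The scenario convex program $\mathrm{SCP}_N$ imposes this constraint only at $N>\zeta$ independent samples from a distribution $\mathbb P$ with ball bound $\mathcal U$. Stars denote its solution.

A sampled constraint is a *support constraint* if deleting it changes the solution. Let $N^*$ be the number of support constraints. Let $R_{N_0}$ count the violations of $G_{d^*}\le c^*+K^*$ among $N_0$ further independent samples.

**Assumption 1.** For every finite sample, the program has a unique solution. Almost surely, the support constraints alone give the same solution.

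**Assumption 2.** For $d\in\mathcal K$, the residual $G_d$ is $L$-Lipschitz and $\mathcal B$ is $L_B$-Lipschitz, with known $L,L_B>0$.

The constant $L_B$ requires no knowledge of the plant, and it can be computed for the barrier actually obtained.

Let $\kappa^*$ be the unique root in $(0,1)$ of
$$\frac{\beta}{N+1}\sum_{i=N^*}^N\binom{i}{N^*}\kappa^{i-N}=\binom N{N^*}B_{N_0}(1-\kappa;R_{N_0}). \tag{4}$$
Under Assumption 1, Theorem 4 of [10] states that
$$\mathbb P^{N+N_0}\Big\{\mathbb P(G_{d^*}>c^*+K^*)>1-\kappa^*\Big\}\le\beta . \tag{5}$$

**Theorem 1** ([9, Theorem 2])**.** Under Assumptions 1 and 2, returning $C^*$ when $K^*<0$ and
$$1-\kappa^*<\mathcal U(-K^*/L) \tag{6}$$
has confidence $1-\beta$.

The test is written in [9] as $K^*+L\,\mathcal U^{-1}(1-\kappa^*)\le0$. We exclude equality in all tests because both inequalities in (2) are non-strict.

## IV. Main Results using Posterior Information

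Test (6) excludes a single large violation. We ask instead how much violation an entire unsafe trajectory requires.

**Definition 1** (Safety threshold)**.** Let $\Delta=\lambda-\gamma\ge0$ and $\theta=L_B/L$. For a *drift* $a\in\mathbb R$, the *margin* is
$$\eta=\Delta/T-a,$$
where $\Delta/\infty=0$. If $\eta\le0$, set $\bar\epsilon(a)=0$. Otherwise set
$$H=\min\{T,\Delta/\eta\},\qquad \bar\epsilon(a)=\max\{1,\sigma H\}\;\mathcal U(\eta/L). \tag{7}$$
Here $\sigma=0$ if $\mathcal U$ is not convex on $[0,(\Delta-a)/L]$. If it is convex there, $\sigma$ is the largest applicable value among the following:

- (a) $\sigma=1/(1+4\theta)$, with no further condition;
- (b) $\sigma=1-\theta$, if $a\ge0$ and $\theta\le1/2$;
- (c) $\sigma=1$, if the conditions in (b) hold, $2(1-\theta)(1-\theta+a/\eta)\ge1$, and $\mathcal U(r)$ is a constant multiple of $r^D$ on that interval, with $D\ge2$.

Note that $H=T$ whenever $a\ge0$.

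**Lemma 1.** Let $T\in\mathbb N\cup\{\infty\}$. Let $C$ be any controller, and let $\mathcal B$ be an $L_B$-Lipschitz function satisfying (2) with $\lambda\ge\gamma$. Take either $Z=X$ and $z(x)=x$, or $Z=X\times U$ and $z(x)=(x,C(x))$. Let $\mathbb P$ be a distribution on $Z$ with ball bound $\mathcal U$. Let $G:Z\to\mathbb R$ be $L$-Lipschitz with
$$G(z(x))\ge\mathcal B(f(x,C(x)))-\max\{\mathcal B(x),\gamma\}\qquad\text{for all }x\in X. \tag{8}$$
If $\mathbf S_C\not\models\varphi$, then $\mathbb P(G>a)\ge\bar\epsilon(a)$ for every $a\in\mathbb R$.

*Proof.* We may assume $\eta>0$. Put $V=\{G>a\}$ and $\psi(e)=\mathcal U(e/L)$. If $G(z)\ge a+e$ with $e>0$, then $V$ contains the open ball in $Z$ of radius $e/L$ about $z$. This ball has mass at least $\psi(e)$.

*Step 1: a chain of levels.* Take an unsafe trajectory and put $b_t=\max\{\mathcal B(x_t),\gamma\}$, so that $b_0=\gamma$. Let $\tau$ be the first time $t\ge1$ with $\mathcal B(x_t)\ge\lambda$. It is finite and at most $T$.

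If $\Delta=0$, then $b_{\tau-1}=\gamma$ and (8) gives $G(z(x_{\tau-1}))\ge0=a+\eta$. Since $H=0$, the claim follows. From now on let $\Delta>0$.

Start from the pair $(t,\ell)=(\tau,\lambda)$. Given a pair with $\gamma<\ell\le b_t$, let $s$ be the last time before $t$ with $b_s<\ell$. It exists because $b_0=\gamma$. Then $b_{s+1}\ge\ell>\gamma$, so $\mathcal B(x_{s+1})\ge\ell$, and (8) gives $G(z(x_s))\ge\ell-b_s$. Stop if $b_s=\gamma$, and otherwise repeat with the pair $(s,b_s)$.

The times decrease strictly, so this stops after $k\le\tau$ rounds. Read in reverse order, it yields levels $\gamma=\ell_1<\dots<\ell_{k+1}=\lambda$ and points $z_1,\dots,z_k\in Z$. With $\delta_j=\ell_{j+1}-\ell_j$, they satisfy
$$G(z_j)\ge\delta_j,\qquad\sum_{j=1}^k\delta_j=\Delta,\qquad\|z_i-z_j\|\ge\frac{|\ell_i-\ell_j|}{L_B}. \tag{9}$$
The last inequality holds because $\max\{\mathcal B,\gamma\}$ is $L_B$-Lipschitz.

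Put $e_j=\delta_j-a$ and $I=\{j:e_j>0\}$. Some $\delta_j$ is at least $\Delta/T$, so some $e_j$ is at least $\eta$. Hence $\mathbb P(V)\ge\psi(\eta)$.

It remains to prove $\mathbb P(V)\ge\sigma H\psi(\eta)$ when $\psi$ is convex on $[0,\Delta-a]$. This interval contains $\eta$ and every $e_j$ with $j\in I$.

*Step 2: the mass before accounting for overlaps.* For $j\in I$, let $w_j=\min\{1,\delta_j/e_j\}$. We claim that
$$\sum_{j\in I}w_j\le H,\qquad\sum_{j\in I}w_je_j\ge H\eta . \tag{10}$$

If $a\ge0$, then $T$ is finite, $H=T$ and $w_j=1$. We have $|I|\le T$ and $\sum_{j\in I}e_j\ge\Delta-ka\ge T\eta$.

If $a<0$, then $I$ contains all indices and $\sum_jw_je_j=\Delta=H\eta$. Concavity of $\delta\mapsto\delta/(\delta-a)$ gives
$$\sum_jw_j\le\frac{\Delta}{\Delta/k-a}\le\frac\Delta\eta=H .$$

This proves (10). Jensen's inequality, with the remaining weight $H-\sum_{j\in I}w_j$ placed at zero, now gives
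$$\sum_{j\in I}w_j\psi(e_j)\ge H\psi(\eta). \tag{11}$$

*Step 3: disjoint balls.* Partition $I$ into groups as follows. Among the unassigned indices, choose one with the largest $e_i$ and call it a *leader*. Its group $I_i$ consists of all unassigned $j$ with
$$|\ell_j-\ell_i|<\theta(e_i+e_j),$$
including $i$ itself. Repeat until every index is assigned.

By (9), distinct leaders $i,i'$ satisfy $\|z_i-z_{i'}\|\ge(e_i+e_{i'})/L$. Their open balls are therefore disjoint, and
$$\mathbb P(V)\ge\sum_{\text{leaders }i}\psi(e_i). \tag{12}$$

Let $s_i=\sum_{j\in I_i}w_je_j$. Since $\psi(e)/e$ is nondecreasing and $e_j\le e_i$ on $I_i$,
$$\sum_{j\in I_i}w_j\psi(e_j)\le\frac{s_i}{e_i}\,\psi(e_i).$$
By (11) and (12), cases (a) and (b) follow once we show $e_i\ge\sigma s_i$ for every leader.

For (a), all levels in the group lie within $2\theta e_i$ of $\ell_i$. The intervals $[\ell_j,\ell_{j+1})$ of all members except the highest are disjoint, and they lie between the lowest and highest levels of the group. Since $w_je_j\le\delta_j$, these members contribute at most $4\theta e_i$ to $s_i$. The highest member contributes at most $e_i$. Thus $s_i\le(1+4\theta)e_i$.

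For (b), any $j>i$ that is unassigned when $i$ is chosen satisfies
$$\ell_j-\ell_i\ge\delta_i\ge e_i\ge\theta(e_i+e_j).$$
So the leader is the highest member of its group. If $|I_i|=1$, then $s_i=e_i$. Otherwise, let $j$ be the lowest member. Then
$$s_i-e_i+a\le\sum_{l\in I_i\setminus\{i\}}\delta_l\le\ell_i-\ell_j<\theta(e_i+e_j)\le\theta s_i .$$
Consequently
$$e_i\ge(1-\theta)s_i+a\qquad\text{if }|I_i|\ge2, \tag{13}$$
which proves (b).

*Step 4: case (c).* We show that every leader satisfies
$$e_i^2\ge2\eta s_i-\eta^2|I_i| . \tag{14}$$
For $|I_i|=1$, this is $(e_i-\eta)^2\ge0$. For $|I_i|\ge2$, put $\rho=1/(1-\theta)$. By (13), $s_i\le\rho(e_i-a)$, and so
$$e_i^2-2\eta s_i+2\eta^2\ge(e_i-\rho\eta)^2+\rho^2\eta^2\big[2(1-\theta)(1-\theta+a/\eta)-1\big]\ge0 .$$

Summing (14) over the leaders and using (10) gives $\sum_ie_i^2\ge T\eta^2$. There are at most $T$ leaders. Padding the list with zeros and applying the power mean inequality gives $\sum_ie_i^D\ge T\eta^D$. By (12), $\mathbb P(V)\ge T\psi(\eta)$. ∎

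We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, and compute $\bar\epsilon$ with $\Delta=\lambda^*-\gamma^*$. Returning $C^*$ when
$$1-\kappa^*<\bar\epsilon(c^*+K^*) \tag{15}$$
has confidence $1-\beta$. Test (6) implies (15). Moreover, if $K^*<0\le c^*+K^*$ and $\mathcal U$ is convex on $[0,\Delta/L]$, then (15) holds as soon as
$$1-\kappa^*<\sigma\,T\;\mathcal U(-K^*/L), \tag{16}$$
where $\sigma\ge1/(1+4L_B/L)$.

*Proof.* The sum in (3) vanishes at $u=C^*(x)$, so $G_{d^*}$ satisfies (8). Suppose that (15) holds and $C^*$ is unsafe. Lemma 1 is deterministic, so it applies to the data-dependent solution and gives
$$\mathbb P(G_{d^*}>c^*+K^*)\ge\bar\epsilon(c^*+K^*)>1-\kappa^* .$$
By (5), this happens with probability at most $\beta$.

Since $\Delta\ge c^*T$, the margin at $a=c^*+K^*$ satisfies $\eta\ge-K^*$. Also $H=T$ when $a\ge0$. The remaining claims follow from (7). ∎

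**Remark 1.** The proof uses Assumption 1 only through (5). Any other valid confidence bound on the violation probability, such as that of [11], can replace $1-\kappa^*$ and receives the same gain.

The gain can also be guaranteed before sampling.

**Corollary 1.** Suppose that RCP has a feasible point with $K\le-\eta_0<0$. Add the constraint $c+K\ge0$ to $\mathcal K$. Let Assumptions 1 and 2 hold for the resulting program, with $L_B\le L$. Let $\mathcal U$ be convex on $[0,(\lambda-\gamma)/L]$ for all $d\in\mathcal K$, with $\mathcal U(\eta_0/L)>0$. If
$$N\ge\frac{12\,\big(\zeta+\ln(1/\beta)\big)}{T\;\mathcal U(\eta_0/L)},$$
then $\mathbf S_{C^*}\models\varphi$ with probability at least $1-\beta$.

*Proof.* A feasible point of RCP satisfies $\mathcal B(x_t)\le\mathcal B(x_0)+t(c+K)$ along its closed loop for all $t$. Since $\mathcal B$ is bounded on $X$, it follows that $c+K\ge0$. The added constraint therefore keeps the given point feasible, and $K^*\le-\eta_0$.

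Put $\epsilon=T\,\mathcal U(\eta_0/L)/6$. The given point has $T\eta_0\le Tc\le\lambda-\gamma$, so convexity gives $6\epsilon\le\mathcal U(T\eta_0/L)\le1$. By Lemma 1 and $\sigma\ge1/5$, an unsafe $C^*$ has violation probability greater than $\epsilon$. By [4] (see also [10, Corollary 2]), this has probability at most
$$B_N(\epsilon;\zeta-1)\le2^\zeta(1-\epsilon/2)^N\le\beta .\qquad∎$$

**Remark 2.** Let $u^\circ$ maximize $\sum_\imath u_\imath$ over $U$. Setting $u=u^\circ$ in (3) shows that every feasible point of RCP satisfies
$$\mathcal B(f(x,u^\circ))-\mathcal B(x)\le c+K\qquad\text{for all }x\in X.$$
Thus Corollary 1 can be applied with $U$ replaced by $\{u^\circ\}$, which lowers the sampling dimension from $n+m$ to $n$. It also follows that this RCP has a negative value only for plants that are safe under a constant input. The next theorem has no such restriction.

**Theorem 3.** Let $T,Z,\mathbb P,\mathcal B,C,G$ be as in Lemma 1, chosen by any method before validation. Fix $0\le R<N_0$ and let $\epsilon$ solve $B_{N_0}(\epsilon;R)=\beta$. Evaluate $G$ at $N_0$ independent samples from $\mathbb P$. Return $C$ if
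$$\epsilon<\bar\epsilon(a)$$
for some $a$ that is exceeded by at most $R$ of the observed values. This procedure has confidence $1-\beta$.

If $G\le a_0$ on $Z$ and $\bar\epsilon(a_0)>0$, then with $R=0$ it always returns $C$ once
$$N_0\ge\ln(1/\beta)/\bar\epsilon(a_0). \tag{17}$$

*Proof.* We use the order-statistic argument of Wilks [19]. Let $a_\epsilon=\min\{s:\mathbb P(G>s)\le\epsilon\}$, so that $\mathbb P(G\ge a_\epsilon)\ge\epsilon$.

Suppose that an unsafe $C$ is accepted with some $a$. Lemma 1 gives $\mathbb P(G>a)>\epsilon$, so $a<a_\epsilon$. Hence at most $R$ samples lie in the fixed set $\{G\ge a_\epsilon\}$. This has probability at most $B_{N_0}(\epsilon;R)=\beta$.

For the last claim, take $a=a_0$ and use $\epsilon=1-\beta^{1/N_0}<\ln(1/\beta)/N_0$. ∎

Taking $Z=X$ gives the following procedure.

**Algorithm 1** (Closed-loop validation)**.**

1. Obtain $C$ and $(\mathcal B,\gamma,\lambda)$ satisfying (2), with $\lambda\ge\gamma$, from any design method.
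2. Let $G$ be the right-hand side of (8). If the closed-loop map is $L_f$-Lipschitz, take $L=L_B(1+L_f)$.
3. Draw $N_0$ fresh states, simulate one closed-loop step from each, and let $a$ be the largest observed value of $G$.
4. Return $C$ if $1-\beta^{1/N_0}<\bar\epsilon(a')$ for some $a'\ge a$. Otherwise abstain.

If several tests or attempts are made, $\beta$ must be divided among them.

**Remark 3.** Let $T=\infty$, $\Delta>0$ and $G\le-\eta<0$, so that $H=\Delta/\eta$. Sample uniformly from a box $X$ and use a convex ball bound from Section II. For fixed $X,\Delta,L,L_B$, condition (17) then gives $N_0=O(\eta^{-(n-1)}\ln(1/\beta))$ as $\eta\to0$. The single-ball argument gives the exponent $n$.

## V. Lower Bounds on the Sample Size

We now show that the factor $T$ cannot be improved in order, and that no sharper analysis of the one-step inequality can recover it.

**Definition 2** (One-step certificate)**.** A one-step certificate is a map $\Phi:X\to2^X$ such that every sequence with $x_0\in X_0$ and $x_{t+1}\in\Phi(x_t)$ avoids $X_u$ up to time $T$. It is *valid* for $(f,C)$ if $f(x,C(x))\in\Phi(x)$ for all $x\in X$.

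A barrier of any template gives an example, namely $\Phi(x)=\{y:\mathcal B(y)<\mathcal B(x)+c\}$. Test (6) certifies the validity of this map. The transition relation of a safe finite abstraction of the closed loop is another example.

Fix a finite $T$ and a number $h>0$ such that $1/(4h)$ is an integer and $\Delta=17hT/16\le1$. Write $x^1$ for the first coordinate of $x$, and set
$$X=[0,\Delta]\times[0,1]^{n-1},\quad U=[-1,0]^m,\quad X_0=\{x^1=0\},\quad X_u=\{x^1=\Delta\}.$$
Let $f_\emptyset$ replace $x^1$ by $\min\{\Delta,\ x^1+h+\min\{\|u\|,h\}\}$ and leave the other coordinates unchanged. Under $C\equiv0$, this system is safe. Put $M=(4h)^{1-n}$.

**Theorem 4.** Let $0<\beta<1/16$. Consider any adaptive randomized procedure that has confidence $1-\beta$ for every 2-Lipschitz $f:X\times U\to X$. Suppose that it returns a controller with probability at least $1/2$ when $f=f_\emptyset$. Let $\bar N$ be its expected number of queries on $f_\emptyset$.

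(i) It holds that
$$\bar N\ge\frac M8\min\Big\{\frac T8,\ \log_2\frac1{16\beta}\Big\}.$$

(ii) Suppose that each returned controller comes with a one-step certificate, and that for every 2-Lipschitz $f$ an invalid certificate is returned with probability at most $\beta$. Then $\bar N\ge MT/16$.

(iii) If the queries are a fixed number of independent uniform samples from $X\times U$, both bounds are multiplied by $h^{-m}$.

*Proof.* Divide $[0,1]^{n-1}$ into $M$ cubes of side $4h$, and put $J=\lceil T/4\rceil$. A *cell* is the product of an interval $(4hj-h,\,4hj+3h)$, where $0\le j<J$, with the interior of one cube. The $J$ cells over one cube form a *column*. For $n=1$ there is a single column.

For a set $A$ of cells, define
$$\pi_A(x)=\min\Big\{h,\ \operatorname{dist}\big(x,\mathbb R^n\setminus\textstyle\bigcup A\big)\Big\}.$$
Let $f_A$ change only $x^1$, replacing it by
$$\min\Big\{\Delta,\ x^1+h+\max\big\{\min\{\|u\|,h\},\,\pi_A(x)\big\}\Big\}.$$
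The increment of $x^1$ is 1-Lipschitz in $(x,u)$, so $f_A$ is 2-Lipschitz. We use two properties of these maps.

**(P1)** We have $f_A(x,u)=f_\emptyset(x,u)$ unless $\|u\|<h$ and $x$ lies in a cell of $A$. If $x\in Q\in A$, then $f_A(x,\cdot)=f_{\{Q\}}(x,\cdot)$.

This follows from the definition, because the cells are open and disjoint.

**(P2)** If $A$ contains at least $J/4$ cells of one column, every controller is unsafe for $f_A$.

To see this, start in $X_0$ on the axis of that column, and suppose that $x_t^1<\Delta$ for all $t\le T$. Each of the first $T$ steps then has length in $[h,2h]$. For $j<J$, let $t_j$ be the first time with $x^1_{t_j}\ge4hj$. Then
$$t_j\le4j\le T-1,\qquad x^1_{t_j}\in[4hj,\,4hj+2h).$$
In particular, the $t_j$ are distinct. If cell $j$ belongs to $A$, then $\pi_A(x_{t_j})=h$, so this step has length $2h$ whatever the input. Hence $x_T^1\ge hT+hJ/4\ge\Delta$, a contradiction.

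Represent the randomness of the procedure by a seed, and run it on $f_\emptyset$. Let $\nu$ count its queries with $\|u\|<h$, and call a cell *marked* if it contains the state of such a query. By (P1), if $A$ contains no marked cell, the run on $f_A$ with the same seed is identical.

Put $\bar\nu=\mathbb E\nu$, which we may assume finite. We always have $\bar\nu\le\bar N$, and in case (iii) we have $\bar\nu\le h^m\bar N$. It therefore suffices to prove both bounds for $\bar\nu$.

*Proof of (i).* We may assume $\bar\nu<MT/64$, so that $8\bar\nu/M<J/2$. By Markov's inequality, with probability at least $1/4$ the run returns a controller and has $\nu\le4\bar\nu$. Fix such a seed. At least half of the columns contain at most $8\bar\nu/M$ marked cells. Call these columns *light*.

Draw $A$ independently of the seed: choose a column uniformly, and include each of its cells independently with probability $1/2$. Given a light column, $A$ avoids all marked cells with probability at least $2^{-8\bar\nu/M}$. Independently, with probability at least $1/2$, it contains at least half of the unmarked cells, and hence at least $J/4$ cells.

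When both events occur, the run on $f_A$ returns a controller, which is unsafe by (P2). Averaging over $A$ and the seed gives
$$\beta\ge\tfrac14\cdot\tfrac12\cdot\tfrac12\cdot2^{-8\bar\nu/M},$$
which proves (i).

*Proof of (ii).* Fix a seed for which $(C,\Phi)$ is returned. Call a cell $Q$ *harmless* if $\Phi$ is valid for $(f_{\{Q\}},C)$.

Let $A$ be the set of harmless cells in one column, and suppose that it is nonempty. By (P1), for each $x$ there is $Q\in A$ with $f_A(x,\cdot)=f_{\{Q\}}(x,\cdot)$. Thus $\Phi$ is valid for $(f_A,C)$, and $C$ is safe for $f_A$. By (P2), $|A|<J/4$.

Consequently, at least $3MJ/4-\nu$ cells are neither harmless nor marked. For each such $Q$, the run on $f_{\{Q\}}$ returns an invalid certificate. Averaging over the seed and a uniformly chosen cell gives
$$\beta\ge\frac38-\frac{\bar\nu}{MJ}.$$
Hence $\bar\nu\ge5MJ/16\ge MT/16$. ∎

**Corollary 2.** In the setting of Theorem 4, let $2^{-T}\le\beta\le1/32$. Up to constants depending only on $n$ and $m$, the optimal number of queries is $M\ln(1/\beta)$. For uniform sampling of $X\times U$, it is $h^{-m}M\ln(1/\beta)$. Theorem 3 attains both orders.

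*Proof.* For these $\beta$, the minimum in Theorem 4(i) is at least $\frac18\log_2(1/\beta)$. This gives the lower bounds.

For the upper bounds, take $\mathcal B(x)=x^1$, $\gamma=0$, $\lambda=\Delta$ and $C\equiv0$. On $X$, use $G(x)=\mathcal B(f(x,0))-\mathcal B(x)$ with $L=3$. On $X\times U$, use (3) with $L=3+\sqrt m$. These constants are valid for every 2-Lipschitz $f$.

For $f_\emptyset$, both residuals are at most $a_0=h$. Thus $\eta=h/16$, $H=T$ and $\sigma\ge2/3$. Formula (1) applies for $r\le\Delta$, with $\mathrm{Vol}(Z)=17hT/16$. Hence $\bar\epsilon(a_0)$ is at least a constant times $h^{D-1}$, where $D=n$ or $D=n+m$. Now apply (17). ∎

For example, $h=1/(4T)$ gives a state space independent of $T$, and $M=T^{n-1}$. At fixed $\beta\le1/32$, Theorem 3 uses $O(T^{n-1})$ samples. One-step certificates need $\Omega(T^n)$ samples, and they need $\Omega(T^{n+m})$ under the uniform sampling used in [9]. A deterministic procedure with positive confidence never errs, so by Theorem 4(i) it also needs $\Omega(T^n)$ samples.

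## VI. Case Study of Room Temperature Control

We evaluate the tests on the solution reported in [9, Section V]. That solution is held fixed, and no new program is solved.

The example has $X=[22.5,26.5]$, $U=[0,1]$, $T=5$, $\beta=0.05$, $L=11.63$ and $\mathcal U(r)=\pi r^2/16$. The reported values are
$$K^*=-0.149,\quad c^*=0.2998,\quad\lambda^*=-68.14,\quad\gamma^*=-69.64,$$
with one active constraint. Thus $a=0.1508$ and $\eta\ge0.149$. Differentiating the reported barrier gives $L_B\le4.3$, so $\theta\le0.37$.

**Results by the existing test.** The threshold in (6) is $3.22\times10^{-5}$. With $N=140000$ and $N_0=70000$, the test passes only when $R_{N_0}=0$. This occurred in 42 of the 100 runs reported in [9].

**Results by Theorem 2.** Case (c) applies, so $\sigma=1$ and the threshold is five times larger, namely $1.61\times10^{-4}$. For the same $N$ and $N_0$, using $B_{N_0}\le1$ in (4) gives $1-\kappa^*<5\times10^{-5}$. The solution is therefore accepted for every value of $R_{N_0}$.

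**Results by Theorem 3.** The reported controller has slope below $0.01$ on $X$, so $x\mapsto G_{d^*}(x,C^*(x))$ is $11.64$-Lipschitz. With $\mathcal U(r)=r/4$, case (b) gives $\sigma\ge0.63$ and $\bar\epsilon(a)>0.01$. Hence 300 closed-loop samples without a violation suffice.

The table gives the approximate sample sizes at which each test accepts this solution when no violation is observed. The first two rows use $N^*=1$ and $N_0=N/2$.

| Test | Threshold | Samples |
|---|---|---|
| Theorem 1 | $3.22\times10^{-5}$ | $1.8\times10^5$ (design and validation) |
| Theorem 2 | $1.61\times10^{-4}$ | $3.6\times10^4$ (design and validation) |
| Theorem 3, closed loop | $1.0\times10^{-2}$ | $300$ (validation only) |

Most of the saving in the last row comes from not sampling the input. At this short horizon, a closed-loop grid of 157 points without a violation would also suffice. The advantage over grids appears when $T$ is large compared with $\ln(1/\beta)$.

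## VII. Conclusion

We bounded from below the violation probability that an unsafe trajectory must produce. For Lipschitz residuals, convex ball bounds and nonnegative drift, this enlarges the threshold of [9] by a factor proportional to the horizon. On an explicit family and for $2^{-T}\le\beta\le1/32$, the resulting validation test is optimal in order. At fixed confidence and long horizons, it uses fewer samples there than any deterministic procedure or one-step certificate. The method still needs a known Lipschitz constant, and its cost remains exponential in the state dimension, which Theorem 4 shows to be unavoidable in general. We have not determined the optimal dependence of the design stage on the number of decision variables.

## References

[1] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," *HSCC*, 2004.

[2] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

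[3] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati and A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908, 2026.

[4] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 2008.

[5] T. Kanamori and A. Takeda, "Worst-case violation of sampled convex programs for optimization with uncertainty," *J. Optim. Theory Appl.*, 2012.

[6] P. Mohajerin Esfahani, T. Sutter and J. Lygeros, "Performance bounds for the scenario approach and an extension to a class of non-convex programs," *IEEE Trans. Autom. Control*, 2015.

[7] A. Nejati, A. Lavaei, P. Jagtap, S. Soudjani and M. Zamani, "Formal verification of unknown discrete- and continuous-time systems: A data-driven approach," *IEEE Trans. Autom. Control*, 2023.

[8] A. Salamati, A. Lavaei, S. Soudjani and M. Zamani, "Data-driven verification and synthesis of stochastic systems via barrier certificates," *Automatica*, 2024.

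[9] Y. Chen, C. Shang, X. Huang and X. Yin, "Data-driven safe controller synthesis for deterministic systems: A posteriori method with validation tests," arXiv:2304.00729, 2023.

[10] C. Shang and F. You, "A posteriori probabilistic bounds of convex scenario programs with validation tests," *IEEE Trans. Autom. Control*, 2021; arXiv:1903.11734.

[11] M. C. Campi and S. Garatti, "Compression, generalization and learning," *J. Mach. Learn. Res.*, 2023.

[12] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355, 2026.

[13] M. Anand and M. Zamani, "Formally verified neural network control barrier certificates for unknown systems," *IFAC-PapersOnLine*, 2023.

[14] "Sample efficient certification of discrete-time control barrier functions," arXiv:2509.03899, 2025.

[15] L. Rickard, A. Abate and K. Margellos, "Data-driven certificate synthesis," arXiv:2502.05510, 2025.

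[16] S. Liu, D. Liberzon and V. Zharnitsky, "Almost Lyapunov functions for nonlinear systems," *Automatica*, 2020; arXiv:1812.04474.

[17] F. Bachoc, T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," *NeurIPS*, 2021.

[18] J. Liu, I. Tabbara, H. Sibai and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[19] S. S. Wilks, "Determination of sample sizes for setting tolerance limits," *Ann. Math. Statist.*, 1941.
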